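# Sharp High-SNR Asymptotics for Finite-Input Intersymbol Interference Wiretap Channels: Spin Chains and the Sine Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the secrecy capacity $C(s)$ of Gaussian intersymbol interference wiretap channels with a finite input alphabet, as the signal-to-noise ratios of both receivers grow in proportion to $s$. Let $d$ be the minimum distance at the eavesdropper. Assume that her channel has no spectral null and that no error sequence has distance exactly $d$ at the legitimate receiver. We prove that
$$C(s)=(\Lambda^*+o(1))\sqrt{2\pi/(sd^2)}\;e^{-sd^2/8},$$
where $\Lambda^*$ is a limit of graph eigenvalues. This constant is positive exactly when some minimum-distance error of the eavesdropper has a larger distance at the legitimate receiver. If the legitimate receiver has the larger minimum distance, then $-\Lambda^*$ is the ground-state energy density of a quantum spin chain. We then solve the binary case in which the eavesdropper's closest error exchanges two adjacent symbols, the legitimate receiver has the larger minimum distance, and neither channel has a null. In that case $\Lambda^*=2/\pi$, the only stationary input attaining this constant is the discrete sine process, and the best Markov source of order $\nu$ misses the constant by $\nu^{-2+o(1)}$.

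**Index Terms.** Intersymbol interference (ISI), wiretap channel, secrecy capacity, Markov source, high-SNR asymptotics, free fermions, determinantal process.

## I. Introduction

### A. Motivation

A single-carrier transmitter (Alice) sends symbols from a finite constellation. Multipath propagation filters them in one way for the intended receiver (Bob) and in another way for an eavesdropper (Eve). Nouri, Asvadi, Chen, and Vontobel [1] studied this intersymbol interference wiretap channel (ISI-WTC). They derived the secure rate of a Markov input and called its maximum over sources of a given order the constrained secrecy capacity. They also gave a Monte-Carlo algorithm that searches for a local maximum.

The algorithm yields lower bounds, and so it leaves three questions open. What is the secrecy capacity itself? Which input process attains it? How large must the Markov order be to come close?

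We answer these questions to leading order at high signal-to-noise ratio (SNR), for the classes of channels specified below. In this regime Eve recovers almost every symbol, the secrecy capacity tends to zero, and Alice must make the most of Eve's rare errors. Her optimization problem turns out to be an eigenvalue problem for the *square root* of the input distribution. For the two channel pairs studied in [1], it can be solved exactly over explicit ranges of the ratio between the two SNRs.

### B. Background, Related Works, and Contributions

For point-to-point ISI channels, Markov inputs can be optimized by a generalized Blahut–Arimoto algorithm [5], and they approach capacity as their order grows [6]. The sequel [2] to [1] states a capacity theorem for ISI-WTCs and builds concatenated codes around optimized Markov sources, whose rates serve as numerical lower bounds. For memoryless wiretap channels with finite constellations, the loss of secrecy at high power is well documented [7], [8].

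Forney [9] showed that minimum-distance error events govern sequence detection at high SNR. Carmon and Shamai [10] used his analysis to bound the equivocation of i.i.d. inputs by an exponential with a polynomial prefactor. The closest result to ours is by Alvarado, Brännström, Agrell, and Koch [11]. For a scalar memoryless channel with a fixed input distribution $p$, they showed that the equivocation is asymptotically proportional to $\sum\sqrt{p_ip_j}$, summed over nearest neighbors. Our Lemma 1 is a multidimensional version of their theorem that is uniform in $p$. We know of no earlier determination of the leading constant of the secrecy capacity, or of an optimal input, for a finite-input Gaussian ISI-WTC.

Our contributions are the following.

- Suppose that Eve's channel has no spectral null and that no distance at Bob equals her minimum distance. We determine the coefficient of the minimum-distance term of the secrecy capacity, both with and without channel prefixing (Theorem 1). The converse covers all codes. This gives the exact asymptotics whenever one of Eve's minimum-distance errors has a larger distance at Bob. Otherwise we show only that the capacity is of smaller order.

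- For binary inputs we evaluate the coefficient in closed form when Eve's closest error is a single flip or an adjacent swap, under an explicit condition on Bob's distances (Theorem 2). Apart from one boundary case and a change of signs, every real channel of memory at most two without a null is of one of these types.

- Consider the swap case, and suppose that Bob also has no null and has the larger minimum distance. We show that the discrete sine process is the unique asymptotically optimal stationary input (Theorem 3). As the SNR tends to infinity, the relative loss of the order-$\nu$ constrained secrecy capacity tends to a limit between constant multiples of $\nu^{-2}$ and $\nu^{-2}\log^5\nu$ (Theorem 4).

From physics we use the free-fermion solution of the XX chain by Lieb, Schultz, and Mattis [13] and an identity of Katsura [15]. Square roots of Markov distributions have been studied as quantum states by Hastings [16]. The averaging over windows in Appendix F resembles a device from the theory of Coulomb gases [18].

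### C. Paper Organization

Section II sets up the model and the basic estimates. Section III derives the capacity formula and evaluates it for binary inputs. Section IV treats the optimal input and Markov sources. Section V applies the results to the channels of [1], and Section VI concludes. The longer proofs are in the appendices.

### D. Notation

Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. Sums over pairs run over ordered pairs unless stated otherwise. For a probability mass function (PMF) $p$, the unit vector with entries $\sqrt{p(\mathbf x)}$ is written $\sqrt p$. We write $f\sim g$ if $f/g\to1$ as $s\to\infty$, and we set
$$T(\mu)\triangleq\sqrt{2\pi/\mu}\;e^{-\mu/8},\qquad \mu>0 .$$

## II. Preliminaries

### A. Channel Model

Let $\mathcal X\subset\mathbb C$ be finite, with $|\mathcal X|\ge2$. Let $g^{\rm B}(D)$ and $g^{\rm E}(D)$ be nonzero complex polynomials of degree at most $m$, where $m\geq1$. Bob and Eve observe
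$$Y_t=\sqrt s\sum_{\ell}g^{\rm B}_\ell X_{t-\ell}+N^{\rm B}_t,\qquad Z_t=\sqrt s\sum_{\ell}g^{\rm E}_\ell X_{t-\ell}+N^{\rm E}_t .$$
The real and imaginary parts of all noise samples are independent standard Gaussians. This is the model of [1], with the ratio of the two noise levels absorbed into $g^{\rm B}$. Inputs before time $1$ equal a fixed symbol $x_\star\in\mathcal X$.

**Definition 1.** An *error sequence* is a nonzero, finitely supported sequence $\mathbf e$ with entries in $\mathcal X-\mathcal X$. Its distances are $d_{\rm B}(\mathbf e)\triangleq\|g^{\rm B}*\mathbf e\|$ and $d_{\rm E}(\mathbf e)\triangleq\|g^{\rm E}*\mathbf e\|$. We set
$$d\triangleq\inf_{\mathbf e}d_{\rm E}(\mathbf e),\qquad \tau=\tau(s)\triangleq T(sd^2).\qquad\square$$

We use two assumptions.

- **(A1)** $g^{\rm E}$ has no zero on the unit circle.
- **(A2)** No error sequence satisfies $d_{\rm B}(\mathbf e)=d$.

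Assumption (A1) is in force throughout. Assumption (A2) is needed only for Theorem 1. For given filter shapes, it excludes at most countably many ratios of the two SNRs.

### B. Secure Rate

We use the operational definition of [1]. Messages are uniform and encoders may be stochastic. Bob's error probability must vanish. So must the variational distance between the joint law of the message and Eve's observation and the product of its marginals. The supremum of the achievable rates is the secrecy capacity $C(s)$.

The *block channel of length $n$* takes $\mathbf X\in\mathcal X^n$, pads it with $x_\star$ on both sides, and outputs $\mathbf Y=Y_1^{n+m}$ and $\mathbf Z=Z_1^{n+m}$. Define
$$F_n(s)\triangleq\sup_{U,\mathbf X}\big(I(U;\mathbf Y)-I(U;\mathbf Z)\big),$$
where $U$ is finite-valued and $U\to\mathbf X\to(\mathbf Y,\mathbf Z)$ is a Markov chain. Let $F_n^\circ(s)$ be the same supremum restricted to $U=\mathbf X$, that is, without channel prefixing.

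Two independent blocks can be separated by $m$ copies of $x_\star$. Hence $F_{n+n'+m}\ge F_n+F_{n'}$, and likewise for $F^\circ$. By Fekete's lemma, $F_n/n$ and $F_n^\circ/n$ converge. We write $C^\circ(s)\triangleq\lim_n F_n^\circ(s)/n$.

**Definition 2.** For a stationary input law $P$, let $P_n$ be the law of $X_1^n$, and let
$$R(P,s)\triangleq\lim_{n\to\infty}\tfrac1n\big(I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Z)\big),\qquad \mathbf X\text{ having law }P_n .$$
The *constrained secrecy capacity* $C_\nu(s)$ is the supremum of $R(P,s)$ over all stationary Markov chains of order $\nu$. $\square$

The limit exists by stationarity, and the padding affects each mutual information only by a bounded amount. Thus $C_\nu$ is the quantity of [1] with all trellis branches allowed. Clearly $C_\nu\le C^\circ$.

### C. Equivocation at High SNR

**Lemma 1.** Let $v_1,\dots,v_M$ be distinct points of a real Euclidean space. Let $X$ have PMF $p$ on $\{1,\dots,M\}$, and let $\mathbf Z=\sqrt s\,v_X+\mathbf N$ with independent standard Gaussian noise $\mathbf N$.

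(a) For every function $u$,
$$H(u(X)|\mathbf Z)\le\sum_{(i,j):\,u(i)\ne u(j)}\sqrt{p_ip_j}\;T(s\|v_i-v_j\|^2).$$

(b) If all mutual distances are at least $\delta>0$, then, uniformly in $p$,
$$H(X|\mathbf Z)=T(s\delta^2)\Big(\sum_{(i,j):\,\|v_i-v_j\|=\delta}\sqrt{p_ip_j}+o(1)\Big).$$

**Lemma 2.** The infimum $d$ is positive and attained. The number $K$ of error sequences with $d_{\rm E}(\mathbf e)=d$ and $e_0\neq0$ is finite. There is a function $\eta(s)\sim K\tau(s)$ such that $H(X_t|\mathbf Z)\le\eta(s)$ for every block length, every input law, and every position $t$.

*Proof.* See Appendix A for both lemmas. $\blacksquare$

Fano's inequality would lose a factor of order $s$ in Lemma 2. Avoiding this loss lets us use the next proposition with a block length that does not depend on $s$.

**Proposition 1.** For every $n$,
$$\frac{F_n(s)}{n+m}\le C(s)\le\frac{F_n(s)+m\eta(s)}{n+m}.\tag{1}$$
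The same bounds hold for $C^\circ$ with $F_n^\circ$ in place of $F_n$. Moreover, $C^\circ\le C$.

*Proof.* See Appendix B. $\blacksquare$

## III. The Secrecy Capacity at High SNR

### A. The General Formula

**Definition 3.** Distinct words $\mathbf x,\mathbf x'\in\mathcal X^n$ form an *E-edge* if $d_{\rm E}(\mathbf x-\mathbf x')=d$. They form a *B-edge* if $d_{\rm B}(\mathbf x-\mathbf x')<d$. Let $\mathbf A_n$ be the adjacency matrix of the E-edges.

For a nonempty set $\mathcal C\subseteq\mathcal X^n$, the *clouds* of $\mathcal C$ are the connected components of the graph formed by the B-edges within $\mathcal C$. Let $\mathbf A_n^{\mathcal C}$ be the adjacency matrix of those E-edges that join different clouds of $\mathcal C$. Set
$$\lambda_n^*\triangleq\max_{\mathcal C}\|\mathbf A_n^{\mathcal C}\|,\qquad \lambda_n^\circ\triangleq\max_{\mathcal C\text{ containing no B-edge}}\|\mathbf A_n^{\mathcal C}\|.\qquad\square$$

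All these matrices are nonnegative, so $\lambda_n^\circ\le\lambda_n^*\le\|\mathbf A_n\|$.

**Theorem 1.** Under (A1) and (A2), the limits $\Lambda^*\triangleq\lim\lambda_n^*/n$ and $\Lambda^\circ\triangleq\lim\lambda_n^\circ/n$ exist, and
$$\lim_{s\to\infty}\frac{C(s)}{\tau(s)}=\Lambda^*,\qquad\lim_{s\to\infty}\frac{C^\circ(s)}{\tau(s)}=\Lambda^\circ .$$
For every $n$,
$$\frac{\lambda_n^*}{n+m}\le\Lambda^*\le\frac{\lambda_n^*+mK}{n+m},\tag{2}$$
and likewise for $\Lambda^\circ$. Both constants are positive if some error sequence satisfies $d_{\rm E}(\mathbf e)=d<d_{\rm B}(\mathbf e)$. Otherwise both are zero.

The main step is the following proposition, which does not use (A2).

**Proposition 2.** Fix $n$.

(a) We have $\limsup_s F_n/\tau\le\lambda_n^*$ and $\limsup_s F_n^\circ/\tau\le\lambda_n^\circ$.

(b) Let $\mathbf X$ have PMF $p$, and let $U=u(\mathbf X)$. Suppose that $d_{\rm B}(\mathbf x-\mathbf x')>d$ for all $\mathbf x,\mathbf x'$ in the support of $p$ with $u(\mathbf x)\ne u(\mathbf x')$. Then
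$$\frac{I(U;\mathbf Y)-I(U;\mathbf Z)}{\tau}\to\sum_{u(\mathbf x)\ne u(\mathbf x')}A_n(\mathbf x,\mathbf x')\sqrt{p(\mathbf x)p(\mathbf x')} .$$

*Proof.* For a joint PMF $p$ of $(U,\mathbf X)$, define
$$J(\mathbf x,\mathbf x')\triangleq\sqrt{p(\mathbf x)p(\mathbf x')}-\sum_u\sqrt{p(u,\mathbf x)p(u,\mathbf x')} .$$
Then $0\le J\le\sqrt{p(\mathbf x)p(\mathbf x')}$. When both words have positive probability,
$$J(\mathbf x,\mathbf x')=\tfrac12\sqrt{p(\mathbf x)p(\mathbf x')}\;\big\|\sqrt{p_{U|\mathbf x}}-\sqrt{p_{U|\mathbf x'}}\big\|^2.\tag{3}$$
The Markov property gives
$$I(U;\mathbf Y)-I(U;\mathbf Z)=I(U;\mathbf X|\mathbf Z)-I(U;\mathbf X|\mathbf Y).\tag{4}$$
Apply Lemma 1(b) to the law of $\mathbf X$ and to each of its conditional laws given $U$. Uniformly over all joint PMFs and all alphabets of $U$, this yields
$$I(U;\mathbf X|\mathbf Z)=\tau\Big(\sum_{\mathbf x,\mathbf x'}A_n(\mathbf x,\mathbf x')J(\mathbf x,\mathbf x')+o(1)\Big).\tag{5}$$

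In the setting of (b), Lemma 1(a) gives $I(U;\mathbf X|\mathbf Y)=H(U|\mathbf Y)=o(\tau)$. Also, $J$ equals $\sqrt{p(\mathbf x)p(\mathbf x')}$ for different labels and $0$ for equal labels. So (b) follows from (4) and (5).

For (a), let $\{\mathbf x,\mathbf x'\}$ be a B-edge, and let $\mathcal E$ be the event $\mathbf X\in\{\mathbf x,\mathbf x'\}$. The indicator of $\mathcal E$ is a function of $\mathbf X$. The chain rule and the two-point case of Lemma 1(b) therefore give, again uniformly,
$$I(U;\mathbf X|\mathbf Y)\ge\Pr(\mathcal E)\,I(U;\mathbf X|\mathbf Y,\mathcal E)=T\big(s\,d_{\rm B}(\mathbf x-\mathbf x')^2\big)\big(2J(\mathbf x,\mathbf x')+o(1)\big).\tag{6}$$

For each $s$, choose a joint PMF that attains $F_n(s)$ up to $o(\tau)$. Since $F_n\ge0$, (4) and (5) give $I(U;\mathbf X|\mathbf Y)=O(\tau)$. The ratio of the factor $T(\cdot)$ in (6) to $\tau$ tends to infinity. Hence $J\to0$ on every B-edge.

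Pass to a sequence of SNRs along which $F_n/\tau$ tends to its limit superior and the law of $\mathbf X$ tends to some $\bar p$. Let $\mathcal C$ be the support of $\bar p$. By (3) and the triangle inequality, $J\to0$ for any two words in the same cloud of $\mathcal C$. Also, $J\to0$ if either word lies outside $\mathcal C$. Now (4) and (5) give
$$\limsup_s F_n/\tau\le\sqrt{\bar p}^{\,\mathsf T}\mathbf A_n^{\mathcal C}\sqrt{\bar p}\le\lambda_n^* .$$
If $U=\mathbf X$, then $J=\sqrt{p(\mathbf x)p(\mathbf x')}$ for distinct words, so $\mathcal C$ contains no B-edge. This gives the bound $\lambda_n^\circ$. $\blacksquare$

*Proof of Theorem 1.* Take an optimal set $\mathcal C$. Let $\sqrt p$ be a nonnegative unit eigenvector for the largest eigenvalue of $\mathbf A_n^{\mathcal C}$, and let $u(\mathbf x)$ be the cloud of $\mathbf x$. By (A2), Proposition 2(b) applies. Together with part (a), it gives $F_n/\tau\to\lambda_n^*$ and $F_n^\circ/\tau\to\lambda_n^\circ$.

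By (1), every limit point of $C/\tau$ lies between the two outer terms of (2), for every $n$. These terms differ by $O(1/n)$. This proves that the limits exist and satisfy (2). The argument for $C^\circ$ is identical.

If $d_{\rm E}(\mathbf e)=d<d_{\rm B}(\mathbf e)$, then two words differing by $\mathbf e$ show that $\lambda_n^\circ\ge1$ for some $n$. If there is no such $\mathbf e$, then by (A2) every E-edge is a B-edge, and $\lambda_n^*=0$. $\blacksquare$

**Remark 1** (*The spin chain*). If $d_{\rm B}(\mathbf e)>d$ for all $\mathbf e$, there are no B-edges, and
$$\Lambda^*=\Lambda^\circ=\lim_{n\to\infty}\|\mathbf A_n\|/n .$$
By Lemma 2, $\mathbf A_n$ is a sum of translates of finitely many local operators on $(\mathbb C^{\mathcal X})^{\otimes n}$, one for each minimum-distance error. Thus $-\mathbf A_n$ is the Hamiltonian of a finite-range quantum spin chain, and $-\Lambda^*$ is its ground-state energy per site. The squared amplitudes of a ground state form an asymptotically optimal block input. $\square$

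### B. Binary Inputs

**Definition 4.** Let $\mathcal X=\{+1,-1\}$. Eve's channel is of *flip type* if its minimum-distance error sequences are exactly those with one nonzero entry. It is of *swap type* if they are exactly the shifts of $\pm(2,-2)$. $\square$

Lists of candidate minimum-distance errors for short channels are classical [12]. We need the following strict version.

**Lemma 3.** Let $g^{\rm E}$ be real, of degree at most two, and without zeros on the unit circle. Put $r_k\triangleq\sum_tg^{\rm E}_tg^{\rm E}_{t+k}$. If $0\le r_1<r_0/2$, the channel is of flip type, with $d^2=4r_0$. If $r_1>r_0/2$, it is of swap type, with $d^2=8(r_0-r_1)$.

*Proof.* See Appendix C. $\blacksquare$

The substitution $x_t\mapsto(-1)^tx_t$ replaces $D$ by $-D$ in both polynomials and leaves $C(s)$ unchanged. It reduces the case $r_1<0$ to the case $r_1>0$.

For a channel of swap type, $-\mathbf A_n$ is the open XX chain. We recall its solution [13]. Let the operator $c_t$ annihilate the basis vector $\mathbf x$ if $x_t=-1$. Otherwise, let it change $x_t$ to $-1$ and multiply by $(-1)^{|\{u<t:\,x_u=+1\}|}$. These operators satisfy the canonical anticommutation relations, and
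$$\mathbf A_n=\sum_{t=1}^{n-1}\big(c_t^*c_{t+1}+c_{t+1}^*c_t\big).$$
The path on $n$ vertices has adjacency eigenvalues $\varepsilon_k=2\cos\frac{\pi k}{n+1}$, and the eigenvalues of $\mathbf A_n$ are their subset sums. Therefore
$$\frac{\|\mathbf A_n\|}{n}=\frac1n\sum_{k=1}^n\max\{\varepsilon_k,0\}\to\frac2\pi.\tag{7}$$

**Theorem 2.** Let $\mathcal X=\{+1,-1\}$, and assume (A1).

(a) Suppose that Eve's channel is of swap type and that $d_{\rm B}(\mathbf e)>d$ for all error sequences with $\sum_te_t=0$. Then
$$C(s)\sim C^\circ(s)\sim\frac2\pi\,\tau(s).$$

(b) Suppose that Eve's channel is of flip type and that $d_{\rm B}(\mathbf e)>d$ for all error sequences with $\sum_te_t\ne0$. Then $C(s)\sim\tau(s)$. If in addition $d_{\rm B}((2,-2))<d$, then
$$\limsup_{s\to\infty}\frac{C^\circ(s)}{C(s)}\le\frac1{\sqrt2}.$$

*Proof.* We apply Proposition 2 and then let $n\to\infty$ in (1).

(a) The upper bound follows from (7). Since $\mathbf A_n$ preserves $\sum_tx_t$, it has a nonnegative top eigenvector $\sqrt p$ supported on words with a common sum. Proposition 2(b) with $u(\mathbf x)=\mathbf x$ gives the lower bound.

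(b) Here $\mathbf A_n$ is the adjacency matrix of the hypercube, so $\|\mathbf A_n\|=n$. This value is attained in Proposition 2(b) by the uniform PMF with $u(\mathbf x)=\sum_tx_t$.

For the last claim, let $n$ be even and let $\mathcal C$ contain no B-edge. Split the positions into $n/2$ adjacent pairs. Once the symbols outside a pair are fixed, $\mathcal C$ omits at least one of the patterns $(+1,-1)$ and $(-1,+1)$ on that pair. The flips within this pair therefore form disjoint paths with at most three vertices, a graph of norm at most $\sqrt2$. Summing over the pairs gives $\lambda_n^\circ\le n/\sqrt2$. $\blacksquare$

## IV. Secure Rate Optimization

Throughout this section we make the following assumption.

- **(A3)** $\mathcal X=\{+1,-1\}$, Eve's channel is of swap type, neither polynomial vanishes on the unit circle, and $d_{\rm B}(\mathbf e)>d$ for every error sequence.

By Theorem 2, $C(s)\sim(2/\pi)\tau(s)$.

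### A. The Optimal Input

Let $\mathbf x^t$ be the word $\mathbf x$ with positions $t$ and $t+1$ exchanged. For a PMF $p$ on an interval containing these positions, put
$$\beta_t(p)\triangleq\sum_{\mathbf x:\,x_t\ne x_{t+1}}\sqrt{p(\mathbf x)p(\mathbf x^t)} .$$
This function is continuous, concave, and at most $1$. By the Cauchy–Schwarz inequality, it does not decrease when other positions are marginalized out.

For a stationary law $P$, let $\beta^{(k)}(P)$ be the value of $\beta_0$ on the marginal of $X_{-k}^{k+1}$. As $k\to\infty$, these numbers decrease to a limit $\beta(P)$. Consequently,
$$\frac1n\sqrt{P_n}^{\,\mathsf T}\mathbf A_n\sqrt{P_n}=\frac1n\sum_{t=1}^{n-1}\beta_t(P_n)\to\beta(P).\tag{8}$$
If $P$ is Markov of order $\nu$, then $\beta(P)=\beta^{(\nu)}(P)$. Indeed, given $X_{-\nu}^{\nu+1}$, the law of the remaining symbols does not depend on $(X_0,X_1)$.

**Lemma 4.** For each $k$, we have $R(P,s)\le(\beta^{(k)}(P)+o(1))\tau$, uniformly over stationary $P$. For each fixed stationary $P$, we have $R(P,s)/\tau\to\beta(P)$.

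*Proof.* See Appendix B. $\blacksquare$

**Definition 5.** Let $G_0(r)\triangleq\frac{\sin(\pi r/2)}{\pi r}$, with $G_0(0)\triangleq\frac12$. The *discrete sine process* is the stationary determinantal process [14] on $\{+1,-1\}^{\mathbb Z}$ for which
$$\Pr(X_t=+1\text{ for all }t\in\mathcal S)=\det\big[G_0(t-u)\big]_{t,u\in\mathcal S}$$
for every finite $\mathcal S\subset\mathbb Z$. $\square$

**Theorem 3.** Under (A3), the discrete sine process satisfies $R(P,s)\sim C(s)$, and no other stationary law does. More generally, if stationary laws $P^{(s)}$ satisfy $R(P^{(s)},s)\sim C(s)$, then all their finite-dimensional marginals converge to those of the discrete sine process.

*Proof.* See Appendix D. $\blacksquare$

### B. Markov Sources

Lemma 4 and the identity $\beta=\beta^{(\nu)}$ show that $C_\nu(s)/\tau(s)\to\Lambda_\nu$. Here $\Lambda_\nu$ is the supremum of $\beta(P)$ over stationary Markov chains of order $\nu$.

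**Theorem 4.** There are absolute constants $\kappa_1,\kappa_2>0$ such that, under (A3) and for all $\nu\ge2$,
$$\frac{\kappa_1}{\nu^2}\le\lim_{s\to\infty}\Big(1-\frac{C_\nu(s)}{C(s)}\Big)=1-\frac\pi2\Lambda_\nu\le\frac{\kappa_2\log^5\nu}{\nu^2}.$$

*Proof.* See Appendix E for the lower bound and Appendix F for the upper bound. $\blacksquare$

The lower bound uses the fact that $\nu$ consecutive symbols of a Markov source separate its past from its future. This limits the fermionic correlations of $\sqrt{P_n}$ across such a gap, and the ground state exceeds the limit. The upper bound comes from an explicit source with a tapered logarithmic pair interaction.

## V. Practical Implications

### A. Wiretapping Scenarios

The two examples of [1] use binary inputs and the polynomials
$$h_1(D)=0.792+0.610D,\qquad h_2(D)=0.446+0.633D+0.633D^2 .$$
Neither has a zero on the unit circle. For $h_1$ we have $(r_0,r_1)=(0.999364,\,0.483120)$. For $h_2$ we have $(r_0,r_1,r_2)=(1.000294,\,0.683007,\,0.282318)$. Below, $s$ is Eve's SNR and $\gamma s$ is Bob's. We write error sequences as $\mathbf e=2\mathbf a$, where $\mathbf a$ has entries in $\{0,\pm1\}$.

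**Example 1.** Let $g^{\rm B}=\sqrt\gamma\,h_1$ and $g^{\rm E}=h_2$. By Lemma 3, Eve's channel is of swap type, with $d^2/8=\kappa\triangleq0.317287$. For Bob,
$$\|h_1*\mathbf a\|^2=0.182^2\,\|\mathbf a\|^2+0.48312\,\|(1+D)*\mathbf a\|^2 .$$
This exceeds $0.999$ for every $\mathbf a\neq0$, and it exceeds $1.032$ if $\mathbf a$ has at least two nonzero entries. Hence Theorem 2(a) applies for all $\gamma\ge0.62$, and
$$C(s)\sim\frac{e^{-\kappa s}}{\sqrt{\pi\kappa s}} .$$
Bob's SNR may thus be $2$ dB below Eve's without any effect on the leading term.

For $\gamma\ge0.64$, assumption (A3) holds, so Theorems 3 and 4 apply. Independent uniform inputs have $\beta=1/2$. They attain the fraction $\pi/4$ of the secrecy capacity in the limit. $\square$

**Example 2.** Exchange the filters, so that $g^{\rm B}=\sqrt\gamma\,h_2$ and $g^{\rm E}=h_1$. Eve's channel is now of flip type, with $d^2/4=0.999364$. For Bob,
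$$\|h_2*\mathbf a\|^2=r_2\,\|(1+bD+D^2)*\mathbf a\|^2+\epsilon\|\mathbf a\|^2,$$
where $b=r_1/(2r_2)\in(1,1.21)$ and $\epsilon=r_0-r_2(2+b^2)>0.022$.

Suppose that $\sum_ta_t\ne0$. The integer sequence $(1+D+D^2)*\mathbf a$ begins and ends with $\pm1$, and its sum is a nonzero multiple of $3$. It therefore has a third nonzero entry. At that position, $(1+bD+D^2)*\mathbf a$ has modulus at least $2-b>0.79$. It follows that
$$\|h_2*\mathbf a\|^2>r_2(2+0.79^2)+0.022>0.76 .$$
On the other hand, $\|h_2*(1,-1)\|^2=0.634574$.

Thus both conclusions of Theorem 2(b) hold for $1.35\le\gamma\le1.55$. The secrecy capacity is asymptotic to $\tau(s)$, and Markov sources of any order attain at most $71\%$ of it in the limit. Alice approaches capacity by placing the coded message in the sums of her blocks and choosing each block uniformly given its sum. $\square$

### B. Discussion

The low-SNR experiments of [1] show optimized sources moving their power to frequencies where Bob's gain exceeds Eve's. The optimal input at high SNR behaves differently. The sine process has $\mathrm E[X_0X_r]=-4G_0(r)^2$ for $r\neq0$, so its power spectrum is $2|\omega|/\pi$ on $[-\pi,\pi]$. This spectrum is the same for all channels satisfying (A3). In Example 1 with equal SNRs, it peaks at $\omega=\pi$, where Eve's gain exceeds Bob's by almost $8$ dB. At high SNR, Alice gains by giving each likely word many comparably likely neighbors at Eve's minimum distance.

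All of these conclusions concern the limit $s\to\infty$. They do not determine the secrecy capacity at the SNRs simulated in [1].

## VI. Conclusion

For eavesdroppers without spectral nulls, and in the absence of distance ties, we reduced the minimum-distance term of the secrecy capacity to an eigenvalue problem. For binary channels satisfying (A3), we solved this problem, identified the sine process as the optimal input, and found the cost of a finite Markov order up to a polylogarithmic factor. Three questions remain open: channels where Eve has a spectral null, the order of $C(s)$ when $\Lambda^*=0$, and the removal of the logarithms in Theorem 4.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Points of probability zero may be discarded. Condition on $X=i$. For $j\ne i$, put
$$\mu_j=s\|v_j-v_i\|^2,\qquad L_j=\exp\big(\sqrt s\langle v_j-v_i,\mathbf N\rangle-\mu_j/2\big),\qquad \rho_j=\frac{p_jL_j}{p_i} .$$
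Thus $\rho_j$ is the posterior odds of $j$ against $i$. The variable $\log L_j$ is Gaussian with mean $-\mu_j/2$ and variance $\mu_j$. With $c=\log(p_j/p_i)$, a change of variables gives
$$p_i\,\mathrm E\log(1+\rho_j)=\sqrt{p_ip_j}\;T(\mu_j)\int_{\mathbb R}\frac{\log(1+e^l)\,e^{-l/2}}{2\pi}\,e^{-(l-c)^2/(2\mu_j)}\,\mathrm dl.\tag{9}$$
Integration by parts shows that $\int\log(1+e^l)e^{-l/2}\mathrm dl=2\pi$. So the integral in (9) is at most $1$. The negative logarithm of the posterior probability of the label $u(i)$ is at most $\sum_{j:\,u(j)\ne u(i)}\log(1+\rho_j)$. This proves (a), and with it the upper bound in (b).

For any $c_0$, the integral in (9) tends to $1$ uniformly over $|c|\le c_0$. If $|c|>c_0$, then $\sqrt{p_ip_j}\le e^{-c_0/2}$. Hence (9) equals $T(\mu_j)(\sqrt{p_ip_j}+o(1))$, uniformly in $p$.

Now let $j$ and $k$ range over the points at distance $\delta$ from $v_i$. The negative logarithm of the posterior probability of $i$ is at least
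$$\max_j\log(1+\rho_j)\ge\sum_j\log(1+\rho_j)-\sum_{j<k}(\rho_j\rho_k)^{1/4}.$$
Here we used $\max_j y_j\ge\sum_j y_j-\sum_{j<k}\min\{y_j,y_k\}$ for nonnegative $y_j$, and $\log(1+y)\le\sqrt y$. By the parallelogram law, $\|v_j+v_k-2v_i\|^2\le3\delta^2$. Therefore
$$p_i\,\mathrm E(\rho_j\rho_k)^{1/4}\le\exp\Big(\frac{3s\delta^2}{32}-\frac{s\delta^2}4\Big)=o\big(T(s\delta^2)\big).$$
Summing over $i$ proves (b). $\blacksquare$

*Proof of Lemma 2.* Call an error sequence *irreducible* if consecutive points of its support are at most $m$ apart. Every error sequence splits into maximal irreducible pieces. The images of these pieces under $g^{\rm E}$ have disjoint supports.

By (A1) and Parseval's identity, there is $\theta>0$ such that an error sequence with $w$ nonzero entries satisfies $d_{\rm E}(\mathbf e)^2\ge\theta w$. At most $w(m|\mathcal X|^2)^w$ irreducible sequences have $w$ nonzero entries and $e_0\ne0$. Hence $d$ is positive and attained, only irreducible sequences attain it, and $K<\infty$. By dominated convergence,
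$$\eta(s)\triangleq\sum_{\mathbf e\text{ irreducible},\ e_0\ne0}T\big(s\,d_{\rm E}(\mathbf e)^2\big)\sim K\tau(s).$$

Let $f(\mathbf z|\mathbf x)$ be Eve's channel density. Let $q(\cdot|\mathbf z)$ be the posterior PMF of $X_t$ under the *uniform* prior on $\mathcal X^n$. For every actual input law, $H(X_t|\mathbf Z)\le\mathrm E[-\log q(X_t|\mathbf Z)]$.

Fix the transmitted word $\mathbf x$. For a word $\mathbf x'$ with $x'_t\ne x_t$, let $\mathbf e$ be the piece of $\mathbf x'-\mathbf x$ whose support contains $t$. Put $\mathbf x''=\mathbf x'-\mathbf e$. Then $\mathbf x''\in\mathcal X^n$ and $x''_t=x_t$, and the pair $(\mathbf e,\mathbf x'')$ determines $\mathbf x'$. Since $g^{\rm E}*\mathbf e$ is orthogonal to $g^{\rm E}*(\mathbf x''-\mathbf x)$,
$$\frac{f(\mathbf Z|\mathbf x')}{f(\mathbf Z|\mathbf x'')}=\frac{f(\mathbf Z|\mathbf x+\mathbf e)}{f(\mathbf Z|\mathbf x)}\triangleq L_{\mathbf e}.$$
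Summing over $\mathbf x'$ gives
$$-\log q(x_t|\mathbf Z)\le\log\Big(1+\sum_{\mathbf e}L_{\mathbf e}\Big)\le\sum_{\mathbf e}\log(1+L_{\mathbf e}).$$
The sums run over irreducible $\mathbf e$ with $e_t\ne0$ and $\mathbf x+\mathbf e\in\mathcal X^n$. By (9) with $p_i=p_j$, the expectation of the last sum is at most $\eta(s)$. $\blacksquare$

## Appendix B: Proofs of Proposition 1 and Lemma 4

*Proof of Proposition 1.* Following every $n$ symbols by $m$ copies of $x_\star$ produces a memoryless wiretap channel with input alphabet $\mathcal X^n$. On such a channel, all rates below $I(U;\mathbf Y)-I(U;\mathbf Z)$ are achievable under our criteria [3], [4]. This proves the lower bound in (1), and also $C^\circ\le C$. The lower bound for $C^\circ$ follows from superadditivity.

Conversely, consider codes of length $N$ and rate $R$ that satisfy the criteria, and let $M$ be the message. Vanishing variational distance implies $I(M;Z_1^N)=o(N)$ [4]. The $m$ further outputs of the block channel depend only on the last $m$ inputs, so they give Eve at most $m\log|\mathcal X|$ additional nats. Fano's inequality now gives $NR\le F_N+o(N)$. Hence $C\le\lim F_N/N$.

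It remains to bound $F_N$ for $N=k(n+m)$. Divide the input into $k$ periods. Period $j$ consists of a block $\mathbf X^{(j)}$ of length $n$ followed by $m$ separating symbols. Let $\mathbf S$ collect all separating symbols. Given $\mathbf S$, the outputs $\mathbf Y^{(j)},\mathbf Z^{(j)}$ in period $j$ are known translates of the outputs of the length-$n$ block channel with input $\mathbf X^{(j)}$. The final $m$ outputs carry no further information.

Put $O_j=(\mathbf S,\mathbf Y^{(1)},\dots,\mathbf Y^{(j-1)},\mathbf Z^{(j+1)},\dots,\mathbf Z^{(k)})$. Then
$$\begin{aligned}
I(U;\mathbf Y)-I(U;\mathbf Z)&\le H(\mathbf S|\mathbf Z)+H(U|\mathbf Z,\mathbf S)-H(U|\mathbf Y,\mathbf S)\\
&=H(\mathbf S|\mathbf Z)+\sum_{j=1}^k\big(I(U;\mathbf Y^{(j)}|O_j)-I(U;\mathbf Z^{(j)}|O_j)\big),
\end{aligned}$$
where the equality is a telescoping sum. By Lemma 2, $H(\mathbf S|\mathbf Z)\le km\eta$. The noise in period $j$ is independent of $(U,\mathbf X,O_j)$, so each summand is at most $F_n$. If $U=\mathbf X$, then $U$ can be replaced by $\mathbf X^{(j)}$ in the $j$-th summand, which is therefore at most $F_n^\circ$. Divide by $N$ and let $k\to\infty$. $\blacksquare$

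*Proof of Lemma 4.* Under (A3), Lemma 2 also applies to Bob's channel, whose minimum distance exceeds $d$. Hence, uniformly in $P$,
$$R(P,s)=\lim_{N\to\infty}H(\mathbf X|\mathbf Z)/N+o(\tau).$$
Use the same division into periods. First,
$$H(\mathbf X|\mathbf Z)\le H(\mathbf S|\mathbf Z)+\sum_jH(\mathbf X^{(j)}|\mathbf Z^{(j)},\mathbf S).$$
Each summand is at most Eve's equivocation on the length-$n$ block channel with input law $P_n$. By Lemma 1(b), this is at most $\tau\,(n\beta^{(k)}(P)+2k+o(1))$. Since $n$ may be arbitrarily large, the uniform upper bound follows.

Second, by the chain rule,
$$H(\mathbf X|\mathbf Z)\ge\sum_jH(\mathbf X^{(j)}|\mathbf Z,\text{ all inputs outside }\mathbf X^{(j)}).$$
Apply Lemma 1(b) to each conditional law of $\mathbf X^{(j)}$ and average. The $j$-th summand becomes $\tau\,(\sum_t\beta_t(P_N)+o(1))$. Here $t$ runs over the $n-1$ adjacent pairs inside the block, and the error term does not depend on $N$. Since $\beta_t(P_N)\ge\beta(P)$,
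$$\liminf_{s\to\infty}\frac{R(P,s)}{\tau}\ge\frac{n-1}{n+m}\,\beta(P).$$
Let $n\to\infty$ here and $k\to\infty$ in the upper bound. $\blacksquare$

## Appendix C: Proof of Lemma 3

Let $S(\omega)=r_0+2r_1\cos\omega+2r_2\cos2\omega$. For a nonzero, finitely supported $\mathbf a$ with entries in $\{0,\pm1\}$, put $q_S(\mathbf a)=\frac1{2\pi}\int_{-\pi}^{\pi} S|\hat a|^2$, where $\hat a$ is the Fourier transform of $\mathbf a$. We first show that
$$q_S(\mathbf a)\ge\min\{r_0,\,2r_0-2|r_1|\}\tag{10}$$
for every nonnegative $S$ of this form that has a zero.

By spectral factorization, such an $S$ is a multiple of $|g|^2$ for a real polynomial $g$ with a zero on the unit circle. After replacing $D$ by $-D$ if necessary, there are two cases.

*Case 1: $g=1+bD+D^2$ with $0\le b\le2$.* Here $r_0=2+b^2$ and $2r_0-2r_1=2+2(1-b)^2$. A sequence with one nonzero entry gives $q_S=r_0$. Otherwise, $g*\mathbf a$ has length at least four. Its first two and last two entries together contribute at least $2+2\min\{b^2,(1-b)^2\}$. This proves (10). In particular, $\|(1+D)^2*\mathbf a\|^2\ge4$.

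*Case 2: $g=(1+D)(1+bD)$ with $|b|\le1$.* Put $\mathbf w=(1+D)*\mathbf a$. With $\pm$ denoting the sign of $b$,
$$q_S(\mathbf a)=(1-|b|)^2\|\mathbf w\|^2+|b|\,\|(1\pm D)*\mathbf w\|^2 .$$
Both squared norms are at least $2$. For $b\le0$, this gives $q_S\ge2+2b+2b^2=r_0$. For $b>0$, the second squared norm is at least $4$ by Case 1, and so $q_S\ge2+2b^2=2r_0-2r_1$.

Now let $S$ be Eve's spectrum, with $r_1\geq0$, and let $\epsilon=\min S>0$. Applying (10) to $S-\epsilon$ gives
$$q_S(\mathbf a)\ge\min\{r_0,\,2r_0-2r_1\}+\epsilon\,(\|\mathbf a\|^2-2).$$
The values $r_0$ and $2r_0-2r_1$ are attained by a flip and a swap, respectively. So no sequence with three or more nonzero entries is minimal.

A sequence with two nonzero entries, $k$ positions apart, has $q_S=2r_0\pm2r_k$. From $S(\pi/2)>0$ and $S(0)+S(\pi)>0$ we get $|r_2|<r_0/2$. Hence every such sequence other than a swap has $q_S>r_0$. Comparing $r_0$ with $2r_0-2r_1$ completes the proof. $\blacksquare$

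## Appendix D: Proof of Theorem 3

By (7) and (8), $\beta(P)\le2/\pi$ for every stationary $P$.

*The value $2/\pi$ is attained.* Let $\sqrt{p_n}$ be a nonnegative top eigenvector of $\mathbf A_n$. For each $k$, average the marginals of $p_n$ over all windows of length $2k+2$. Along a subsequence, these averages converge for all $k$ to the marginals of a stationary law $P$. Concavity, monotonicity under marginalization, and (7) give $\beta^{(k)}(P)\ge2/\pi$ for every $k$.

*Every maximizer is the sine process.* Suppose that $\beta(P)=2/\pi$. Put $\psi=\sqrt{P_n}$, and define the matrix $\mathbf G_n$ by
$$G_n(t,u)\triangleq\langle\psi,c_t^*c_u\psi\rangle.\tag{11}$$
It is real and symmetric, and the anticommutation relations give $0\preceq\mathbf G_n\preceq\mathbf I$.

Let $\Pi$ be the projection onto the positive eigenspace of the adjacency matrix of the path. Let $y_k\in[0,1]$ be the diagonal entries of $\mathbf G_n$ in the eigenbasis of the path. By (7) and (8),
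$$\sum_{\varepsilon_k>0}\varepsilon_k(1-y_k)+\sum_{\varepsilon_k\le0}|\varepsilon_k|\,y_k=\|\mathbf A_n\|-\langle\psi,\mathbf A_n\psi\rangle=o(n).$$
For each $\alpha>0$, only $O(\alpha n+1)$ eigenvalues satisfy $|\varepsilon_k|<\alpha$. It follows that
$$\operatorname{tr}\Pi(\mathbf I-\mathbf G_n)+\operatorname{tr}(\mathbf I-\Pi)\mathbf G_n=o(n).\tag{12}$$

Write $c_t=a_t+b_t^*$, where $a_t=\sum_u(\mathbf I-\Pi)_{tu}c_u$ and $b_t=\sum_u\Pi_{tu}c_u^*$. These operators have norm at most $1$. The left side of (12) equals $\sum_t(\|a_t\psi\|^2+\|b_t\psi\|^2)$.

Fix a finite set $\mathcal S$. Expand $\prod_{t\in\mathcal S}c_t^*c_t$ in the new operators, and use the anticommutation relations to move all $a_t$ and $b_t$ to the right. By Wick's theorem, the constant term is $\det[\Pi_{tu}]_{t,u\in\mathcal S}$. Every other term ends with some $a_t$ or $b_t$, or begins with some $a_t^*$ or $b_t^*$, where $t\in\mathcal S$. The number of terms and their coefficients are bounded in terms of $|\mathcal S|$. Therefore
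$$\Big|\Pr(X_t=+1\ \forall t\in\mathcal S)-\det[\Pi_{tu}]_{t,u\in\mathcal S}\Big|=O\Big(\sum_{t\in\mathcal S}\big(\|a_t\psi\|+\|b_t\psi\|\big)\Big).$$

Average this over all translates of $\mathcal S$ in $\{1,\dots,n\}$. The probability is the same for each translate. The averaged right side tends to zero, by (12) and the Cauchy–Schwarz inequality. Finally,
$$\Pi_{tu}=\frac2{n+1}\sum_{1\le k<(n+1)/2}\sin\frac{\pi kt}{n+1}\sin\frac{\pi ku}{n+1}\to G_0(t-u)$$
when $t-u$ is fixed and both $t$ and $n-t$ tend to infinity. So $P$ is the discrete sine process.

The first assertion of the theorem now follows from Lemma 4. For the second, the uniform bound in Lemma 4 gives $\liminf_s\beta^{(k)}(P^{(s)})\ge2/\pi$ for every $k$. Every limit point of $P^{(s)}$ thus has $\beta=2/\pi$ and is the sine process. The set of stationary laws is compact, so $P^{(s)}$ converges to that process. $\blacksquare$

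## Appendix E: Proof of the Lower Bound in Theorem 4

Let $P$ be a stationary Markov chain of order $\nu$, and put $\delta=2/\pi-\beta(P)\in[0,1)$. Define $\mathbf G_n$ by (11).

*Step 1: A small loss forces ground-state correlations.* Along a subsequence, $\frac1n\sum_tG_n(t,t+r)$ converges for every $r$ to a limit $G(r)$. The Toeplitz operator with entries $G(t-u)$ lies between $0$ and $\mathbf I$. Hence
$$G(r)=\frac1{2\pi}\int_{-\pi}^{\pi}\rho(\omega)e^{ir\omega}\,\mathrm d\omega$$
for some function $0\le\rho\le1$. The kernel $G_0$ corresponds to the indicator $\rho_0$ of $|\omega|<\pi/2$. By (8), $\beta(P)=2G(1)$, and so
$$\delta=\frac1\pi\int_{-\pi}^{\pi}|\cos\omega|\,|\rho-\rho_0|\,\mathrm d\omega .$$
The set where $|\cos\omega|<\alpha$ has measure at most $2\pi\alpha$. Thus $\int|\rho-\rho_0|\le2\pi\alpha+\pi\delta/\alpha$ for all $\alpha>0$. Letting $\alpha\downarrow\sqrt\delta$ gives
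$$|G(r)-G_0(r)|\le\tfrac32\sqrt\delta\quad\text{for all }r.\tag{13}$$

*Step 2: The Markov property limits these correlations.* Split $\{1,\dots,n\}$ into a left part, a middle part of length $\nu$, and a right part. Given the middle word $\mathbf w$, the outer parts are independent. Therefore
$$\psi=\sum_{\mathbf w}\sqrt{P(\mathbf w)}\;\phi_{\mathbf w}\otimes\mathbf w\otimes\chi_{\mathbf w}$$
with unit vectors $\phi_{\mathbf w}$ and $\chi_{\mathbf w}$.

Let $f$ and $h$ be complex vectors supported on the left and right parts, respectively. By the definition of $c_t$,
$$\sum_{t,u}f_th_u\,c_t^*c_u=\Big(\sum_tf_t\tilde c_t^{\,*}\,\Theta\Big)\otimes\Theta\otimes\Big(\sum_uh_u\tilde c_u\Big).$$
On each part, $\tilde c$ denotes the operators of that part alone, and $\Theta$ multiplies a word by $-1$ for each of its entries $+1$. The two outer factors have square zero, and their norms are $\|f\|$ and $\|h\|$.

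An operator $O$ with $O^2=0$ satisfies $|\langle\phi,O\phi\rangle|\le\|O\|/2$ for all unit vectors $\phi$. To see this, write $\phi=\phi_1+\phi_2$ with $\phi_1$ in the range of $O$ and $\phi_2$ orthogonal to it. Then $\langle\phi,O\phi\rangle=\langle\phi_1,O\phi_2\rangle$.

Since the middle factor is diagonal, we obtain $|\sum_{t,u} f_th_uG_n(t,u)|\le\|f\|\|h\|/4$. Averaging over the position of the split and passing to the limit gives
$$\Big|\sum_{j,k\ge0}f_jh_k\,G(\nu+1+j+k)\Big|\le\tfrac14\|f\|\|h\|.\tag{14}$$
This holds first for finitely supported sequences, and then for summable ones.

*Step 3: The ground state violates (14).* Put $M=200\nu$ and $z=1-1/M$, and choose $f_j=h_j=(iz)^j$. The right side of (14) is $1/(4(1-z^2))\le0.1254M$.

Since $G_0(r)=(i^r-(-i)^r)/(2\pi ir)$, the left side with $G_0$ in place of $G$ is at least $(\Sigma_+-|\Sigma_-|)/(2\pi)$, where
$$\Sigma_\pm=\sum_{l\ge0}\frac{l+1}{l+1+\nu}(\pm z)^l .$$
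Keeping the terms with $l\ge9\nu$ gives $\Sigma_+\ge0.9\,z^{9\nu}M\ge0.859M$. The sum $\Sigma_-$ equals $1/(1+z)$ minus an alternating series with value in $[0,1]$. So $|\Sigma_-|\le1\le0.005M$. The left side for $G_0$ is therefore at least $0.1359M$.

By (13), replacing $G_0$ by $G$ changes it by at most $\frac32\sqrt\delta\,M^2$. Hence $\frac32\sqrt\delta\,M^2\ge0.01M$, which gives $\delta\ge(30000\,\nu)^{-2}$. $\blacksquare$

## Appendix F: Proof of the Upper Bound in Theorem 4

Let $L\ge8$ be a power of two. We construct a Markov chain $P$ of order $L-1$ with
$$\beta(P)\ge\frac2\pi-O\Big(\frac{\log^5L}{L^2}\Big).\tag{15}$$
For $\nu\ge8$, the theorem follows by choosing $\nu/2<L\le\nu$. Smaller orders are covered by enlarging $\kappa_2$. All implied constants are absolute. For a sequence $f(1),f(2),\dots$, we write $\nabla f(r)=f(r+1)-f(r)$ and $\operatorname{TV}(f)=\sum_{r\geq1}|\nabla f(r)|$.

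*Step 1: A reference law.* Put $V(r)=2\log(2\sin(\pi r/L))$ for $0<r<L$. For $\mathbf x\in\{+1,-1\}^L$, let $N(\mathbf x)$ be the number of entries $+1$, and put
$$\Delta(\mathbf x)=\prod_{u<v:\ x_u=x_v=+1}2\sin\frac{\pi(v-u)}L,\qquad p(\mathbf x)=\frac{\Delta(\mathbf x)^2}{(L+1)\,L^{N(\mathbf x)}} .$$
Here $\Delta$ is the modulus of a Vandermonde determinant in $L$-th roots of unity. By the Cauchy–Binet formula, $\sum_{N(\mathbf x)=N}\Delta(\mathbf x)^2=L^N$, so $p$ is a PMF. Since $\sum_{r=1}^{L-1}V(r)=2\log L$,
$$\log p(\mathbf x)=\text{const}+\tfrac14\sum_{u<v}V(v-u)\,x_ux_v.\tag{16}$$

Let $\mu$ be $p$ conditioned on $N=L/2$. Then $\mu=(L+1)p$ on the support of $\mu$. This law is invariant under cyclic shifts. It is determinantal, with kernel equal to the projection onto $L/2$ consecutive Fourier modes. Hence $\mathrm E_\mu X_u=0$, and for positions at cyclic distance $r\geq1$,
$$|\mathrm E_\mu X_uX_v|=\frac{4\sin^2(\pi r/2)}{L^2\sin^2(\pi r/L)}\le\frac1{r^2}.$$
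For an interval $\mathcal I$, at most $2r$ pairs with $u\in\mathcal I$ and $v\notin\mathcal I$ have cyclic distance $r$. Also, $\sum_uX_u=0$ under $\mu$. Therefore
$$\mathrm E_\mu\Big(\sum_{u\in\mathcal I}X_u\Big)^2\le\sum_{u\in\mathcal I,\,v\notin\mathcal I}|\mathrm E_\mu X_uX_v|=O(\log L).\tag{17}$$

*Step 2: The source.* Let $\mathcal D=\{1,2,4,\dots,L\}$, and put
$$\Psi(\mathbf x)=\sum_{\ell\in\mathcal D}(x_1+\dots+x_\ell)^2,\qquad\Phi=\frac1L(\log p-\Psi).$$
Let $P$ maximize $h(P)+\mathrm E_P\Phi(X_1^L)$ over stationary laws, where $h$ is the entropy rate. By the variational principle for finite-range potentials [17], $P$ is a Markov chain of order $L-1$. Its transition probabilities are
$$P(x_L|x_1^{L-1})=\frac{e^{\Phi(x_1^L)}\,\zeta(x_2^L)}{\varrho\,\zeta(x_1^{L-1})},$$
where $\varrho$ and $\zeta$ are the Perron eigenvalue and right eigenvector of the transfer matrix with entries $e^\Phi$.

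Sum $\Phi$ over all translates of the window. It follows that, up to a constant and terms involving only symbols near the ends, the log-probability of a long word is $\sum_{u<v}W(v-u)x_ux_v$. Here
$$W(r)=\frac14\Big(1-\frac rL\Big)V(r)-\frac2L\sum_{\ell\in\mathcal D}\max\{\ell-r,0\}\tag{18}$$
for $r<L$, and $W(r)=0$ for $r\ge L$.

*Step 3: Partial sums under $P$ are small.* Let $P'$ be the stationary law obtained by concatenating independent blocks of law $\mu$ and applying a uniformly random shift. Then
$$Lh(P')=H(\mu)=-\mathrm E_\mu\log p-\log(L+1).$$
Given the shift, a window of length $L$ consists of at most two independent parts. Its second moments agree with those of $\mu$ within each part and vanish across the parts. Since $|V(r)|=O(\log L)$ at integers, (16) and (17) give
$$\mathrm E_{P'}\log p=\mathrm E_\mu\log p+O(\log^2L),\qquad\mathrm E_{P'}\Psi=O(\log^2L).$$
By the maximality of $P$,
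$$Lh(P)+\mathrm E_P\log p-\mathrm E_P\Psi\ge-O(\log^2L).$$
On the other hand, $Lh(P)+\mathrm E_P\log p\le H(P_L)+\mathrm E_P\log p\le0$. Hence $\mathrm E_P\Psi=O(\log^2L)$.

Every interval of length at most $L$ is a disjoint union of intervals with distinct lengths in $\mathcal D$. By stationarity and the Cauchy–Schwarz inequality, the sum of the $X_t$ over such an interval has second moment $O(\log^3L)$. Summation by parts now gives
$$\mathrm E_P\Big(\sum_{r}f(r)X_{t\pm r}\Big)^2=O\big(\operatorname{TV}(f)^2\log^3L\big)\tag{19}$$
for either sign and every $f$ supported on $\{1,\dots,L\}$.

*Step 4: An exact identity.* Put $w_t=\sin^2(\pi t/L)$, so that $\sum_{t=1}^{L-1}w_t=L/2$. Katsura [15, Eqs. (4), (12), (18), (30), (35)] proved that, for each fixed $N$, the vector $\Delta$ is an eigenvector of the XX chain with couplings $w_t$ and a suitable field. In our notation, his result states that for every $\mathbf x\in\{+1,-1\}^L$,
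$$\sum_{t:\,x_t\ne x_{t+1}}w_t\frac{\Delta(\mathbf x^t)}{\Delta(\mathbf x)}=\frac{\cos\alpha}{\sin(\pi/L)}+\frac{\sin\alpha}2\sum_{u=1}^Lx_u\cos\frac{\pi(2u-1)}L,$$
where $1\le t<L$ and $\alpha=\frac\pi{2L}\sum_ux_u$.

The first term on the right is at least $\frac L\pi(1-\alpha^2/2)$. Take expectations under $P$, and bound the second term by the Cauchy–Schwarz inequality. By (19), we obtain
$$\sum_{t=1}^{L-1}w_tE_t\ge\frac L\pi-O\Big(\frac{\log^3L}L\Big),\qquad E_t\triangleq\mathrm E_P\Big[\mathbf 1\{X_t\ne X_{t+1}\}\frac{\Delta(\mathbf X^t)}{\Delta(\mathbf X)}\Big].\tag{20}$$

*Step 5: Comparing $E_t$ with $\beta(P)$.* Consider words on the interval $[-L,2L]$, with $\Delta$ evaluated on positions $1,\dots,L$. Fix $1\le t<L$, and put $j=\min\{t,L-t\}$. If $x_t\ne x_{t+1}$, then (16) and (18) give
$$\log\frac{P(\mathbf x^t)}{P(\mathbf x)}-2\log\frac{\Delta(\mathbf x^t)}{\Delta(\mathbf x)}=\frac{x_t\xi_t}2,$$
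where
$$\xi_t=\sum_{r=1}^{L-1}\big(f_t(r)x_{t-r}-f_{L-t}(r)x_{t+1+r}\big),\qquad f_a(r)=4\nabla W(r)-\mathbf 1\{r<a\}\nabla V(r).$$
The swap changes the sign of $x_t$ and leaves $\xi_t$ unchanged. Pairing $\mathbf x$ with $\mathbf x^t$, and then using the inequality between the geometric and arithmetic means, we get
$$E_t=\sum_{\mathbf x:\,x_t\ne x_{t+1}}\sqrt{P(\mathbf x)P(\mathbf x^t)}\,\cosh\frac{\xi_t}4\le\beta(P)+\mathrm E_P\Big[\cosh\frac{\xi_t}4-1\Big].\tag{21}$$

We claim that for $a\in\{t,L-t\}$,
$$\sum_r|f_a(r)|\le2\log\frac Lj+O(1),\qquad\operatorname{TV}(f_a)=O\Big(\frac1j+\frac{\log L}L\Big).\tag{22}$$
To verify this, split $f_a$ into three sequences.

1. The sequence $f_a-f_{L/2}$ is $\pm\nabla V$ restricted to the range between $a$ and $L/2$. The function $V$ is concave and symmetric about $L/2$. So on this range the sequence is monotone, has one sign, and is bounded by $2/j$. Its absolute values sum to $V(L/2)-V(j)\le2\log(L/j)$.

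2. The second term of (18) contributes $\frac8L|\{\ell\in\mathcal D:\ell>r\}|$ to $f_{L/2}$. This sequence is monotone, is bounded by $O(\log L/L)$, and has sum at most $16$.

3. Let $\varphi(y)=2y\log(2\sin\pi y)$ on $(0,\frac12]$, with $\varphi(0)=0$. The rest of $f_{L/2}$ is the difference sequence of $-\varphi(r/L)$ for $r<L/2$, and that of $\varphi(1-r/L)$ for $L/2\le r<L$. We have $|\varphi'(y)|=O(\log(1/y))$ and $|\varphi''(y)|=O(1/y)$. Hence this part has absolute sum $O(1)$ and total variation $O(\log L/L)$.

This proves (22). The first bound in (22) gives $e^{|\xi_t|/4}=O(L/j)$ for every word. Combine this with $\cosh y-1\le y^2e^{|y|}$, the second bound in (22), and (19). The result is
$$\mathrm E_P\Big[\cosh\frac{\xi_t}4-1\Big]=O\bigg(\frac Lj\Big(\frac1{j^2}+\frac{\log^2L}{L^2}\Big)\log^3L\bigg).$$
Since $w_t\le(\pi j/L)^2$, the sum of these errors with weights $w_t$ is $O(\log^5L/L)$. Inserting (21) into (20) now gives
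$$\frac L2\,\beta(P)\ge\frac L\pi-O\Big(\frac{\log^5L}L\Big),$$
which is (15). $\blacksquare$
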